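# How much feedback does Heisenberg-limited learning of bosonic Hamiltonians with linear optics need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Tong, Ni, Gefen and Ying learn a Bose–Hubbard Hamiltonian on a graph of degree $D$ to root mean squared error $\epsilon$ in total evolution time $\mathcal O(D^2/\epsilon)$. They use coherent states, passive linear optics and homodyne detection, without feedback. We determine how far this can be improved with the same tools, at bounded mean photon number per system mode and for $\epsilon$ below a constant times $D^{-1/2}$. Without feedback, the optimal worst-case time is $\Theta(D/\epsilon)$ on every regular graph. With $k$ adaptive rounds on the complete graph of $N$ modes, it is $N^{1/2+e^{-\Theta(k)}}/\epsilon$ up to factors polylogarithmic in $N$. On that graph, $\Theta(\log\log N)$ rounds are therefore necessary and sufficient to reach time $\sqrt N\operatorname{polylog}(N)/\epsilon$. On regular bipartite graphs, the optimum with feedback is $\Theta(\sqrt D/\epsilon)$. The lower bounds allow any number of ancilla modes and control pulses, and experiments of any duration.

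## 1 Introduction

A protocol learns a Hamiltonian at the Heisenberg limit if it reaches precision $\epsilon$ after a total evolution time of order $1/\epsilon$. Huang, Tong, Fang and Su achieved this for spin systems [2]. Li, Tong, Ni, Gefen and Ying [1] achieved it for interacting bosons, using only coherent states, beam splitters, phase shifters and homodyne detection. Later protocols cover more general bosonic Hamiltonians by means of engineered dissipation [3] or displaced random unitaries [4].

The protocol of [1] fixes all its experiments in advance. Its cost does not grow with the number of modes, but it is quadratic in the degree of the graph. This matters for highly connected devices, such as the phonons of an ion crystal. We ask how much of this overhead is forced by the toolbox, and how much by the absence of feedback.

Existing lower bounds do not answer this. For qubits, control is known to be necessary [5], and some bounds grow with the number of parameters [6, 7, 8]. There is also a bound for non-adaptive, ancilla-free learning of unstructured Hamiltonians [9]. For bosons, adaptivity is known to matter in Gaussian *state* tomography, where it governs the dependence on the energy [10, 11]. A lower bound for dynamics must also handle arbitrarily long pulse sequences, which can reshape the Hamiltonian and concentrate all the light on a few modes.

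We prove such bounds. Without feedback, every edge costs its own $\Omega(1/\epsilon)$ units of photon number times time. Feedback allows edges to share this cost. On the complete graph, however, every fixed number of rounds remains polynomially slower than the optimum. We are not aware of a published round hierarchy of this kind for Hamiltonian learning.

## 2 Results

We consider $N\ge2$ modes on a known graph with edge set $\mathcal E$, maximum degree $D\ge1$ and average degree $\bar D=2|\mathcal E|/N$. As in [1],

$$H=\sum_{i,j}h_{ij}b_i^\dagger b_j+\sum_i\frac{\xi_i}{2}n_i(n_i-1). \tag{1}$$

The matrix $h$ is Hermitian, $h_{ii}=\omega_i$, and its off-diagonal entries vanish outside $\mathcal E$. All coefficients have modulus at most $1$. A protocol has *precision* $\epsilon$ if, for every such $H$, it estimates each coefficient with root mean squared error (RMSE) at most $\epsilon$. Its resources are as follows.

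1. An *experiment* prepares coherent states on the system and on finitely many ancilla modes. It alternates evolution of the system under $H$ with instantaneous passive linear-optical unitaries on all modes, and ends with homodyne detection.
2. A *round* is a batch of experiments. Their settings may be random, and may depend on the outcomes of earlier rounds only.
3. The *total evolution time* over all rounds is at most $T$.
4. The *dose* $\mathcal P$ is the integral of $\langle\sum_{i=1}^Nn_i\rangle$ over all evolution time, averaged over the protocol's randomness and outcomes, and maximized over $H$. We require $\mathcal P\le\bar nNT$ for a fixed constant $\bar n\ge2$.

Light in the ancillas is not charged. Some limit on the light in the system is needed, since a harmonic oscillator can otherwise be learned arbitrarily fast. The protocol of [1] is a one-round protocol in this sense. Throughout, $c$, $C$ and implicit constants depend at most on $\bar n$.

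### 2.1 Learning without feedback

**Theorem 1.** *Let $\epsilon\le1/(22\sqrt D)$. On every graph, a one-round protocol of precision $\epsilon$ satisfies*

$$\mathcal P\ge\frac{|\mathcal E|}{308\,\epsilon},\qquad\text{and hence}\qquad T=\Omega(\bar D/\epsilon).$$

*If homodyne detection is replaced by an arbitrary joint measurement on the outputs of all experiments, then still $T=\Omega\big(\bar D/(\epsilon\log(D+1))\big)$. Conversely, a one-round protocol without ancillas achieves $T=\mathcal O(D/\epsilon)$.*

So the factor $D^2$ in [1] can be lowered to $D$, and no further. The upper bound is a small change to the coloring used there (Appendix D).

The lower bound (Appendix B) rests on the following fact. At any one Hamiltonian, an experiment can stay coherently sensitive to all the couplings at once. We show that it cannot do so on average over a smooth family of Hamiltonians.

### 2.2 Lower bounds with feedback

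**Theorem 2.**

*(a) On every graph and for $\epsilon\le1/22$, a protocol of precision $\epsilon$ with any number of rounds has $\mathcal P\ge|\mathcal E|/(32\sqrt D\,\epsilon)$.*

*(b) On the complete graph and for $\epsilon\le1/(22\sqrt N)$, a $k$-round protocol of precision $\epsilon$ has*

$$T\ge c\,N^{1/2+30^{-k}}/\epsilon .$$

Part (a) is proved in Appendix A and part (b) in Appendix C. For (b), we track the information $\iota$, per coefficient, that the learner holds about the digits of $h$ at scale $\epsilon$. A round of duration $\mathcal O(\sqrt N/\epsilon)$ can raise it only to $\mathcal O((\iota+1/N)^{1/20})$.

### 2.3 Protocols with feedback

**Theorem 3.** *For every $k\ge1$ and $\epsilon\le1$, there are $k$-round protocols of precision $\epsilon$ for the interacting Hamiltonians (1) with*

*(a) $T\le D^{1/2+2^{1-k}}\operatorname{polylog}(N)/\epsilon$ on every graph, without ancillas;*

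*(b) $T=\mathcal O(D^{1/2+2^{-k}}/\epsilon)$ on every bipartite graph, with ancillas.*

The proofs are in Appendices E and F. Both protocols cancel the current estimate and then measure the residual, as in [5, 12, 13]. Their doubly exponential schedules follow those used for batched bandits [14]. The new difficulty is that the Kerr terms are not cancelled, and can be much stronger than the residual hopping.

Theorems 2 and 3 together give the following.

**Corollary 4.** *On the complete graph with $\epsilon\le1/(22\sqrt N)$, $\Theta(\log\log N)$ rounds are necessary and sufficient for $T=\sqrt N\operatorname{polylog}(N)/\epsilon$. On every $D$-regular bipartite graph with $\epsilon\le1/(22\sqrt D)$, the optimal time is $\Theta(D/\epsilon)$ without feedback and $\Theta(\sqrt D/\epsilon)$ with it.*

## 3 Discussion

For the toolbox of [1], feedback saves a factor of about $\sqrt D$, and a better detector cannot replace it. Several questions remain.

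The exponents $30^{-k}$ and $2^{1-k}$ do not match, and we prove the $k$-round lower bound only for the complete graph. Our lower bounds are worst-case statements whose hard instances have $\xi_i=0$. A promise of strong anharmonicity might allow the device itself to replace feedback, and squeezing might do the same. Finally, our adaptive protocols use fast pulses, as [1] does. We have not optimized the pulse rate or analyzed their tolerance to preparation and measurement errors.

## 4 Methods

### 4.1 Comparison with a lossy device

All our lower bounds compare the true device with a fictitious one that loses light. We write $\|\cdot\|$ for vector and operator norms and $\|\cdot\|_p$ for Schatten norms.

Let $\xi_i=0$. By swapping modes in and out of the system, we merge the experiments of a round into one, and pad it with vacuum to duration $T$. The state remains coherent. In a frame that follows the pulses, its amplitude vector obeys

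$$\dot\alpha_h=-i\,\Pi^\dagger h\,\Pi\,\alpha_h ,$$

where $\Pi(s)$ is known, piecewise constant, and satisfies $\Pi\Pi^\dagger=I_N$. We choose the frame so that the rescaled homodyne record is $2\operatorname{Re}\alpha_h(T)+\zeta$, with $\zeta$ standard Gaussian. The relative entropy between the records of two amplitudes $\alpha,\alpha'$ is thus at most $2\|\alpha-\alpha'\|^2$.

The light in the system is $x=\Pi\alpha_h$, a vector in $\mathcal H=L^2[0,T]\otimes\mathbb C^N$. Its contribution to the dose is $\|x\|^2$.

Fix $\gamma>0$ and consider the damped equation with a source $u\in\mathcal H$:

$$\dot e=-\Pi^\dagger(ih+\gamma)\Pi e+\Pi^\dagger u. \tag{2}$$

Let $\beta_h$ be the solution with $u=0$ and $e(0)=\alpha_h(0)$. For $e(0)=0$, define $G_hu=\Pi e\in\mathcal H$ and $F_hu=e(T)$. Matrices on $\mathbb C^N$ act on $\mathcal H$ pointwise in time.

**Lemma 5.** *For all Hermitian $h,h'$ and every $N\times N$ matrix $S$,*

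$$F_h^\dagger F_h+2\gamma G_h^\dagger G_h=G_h+G_h^\dagger, \tag{3}$$

$$\|F_hS\|_2^2+2\gamma\|G_hS\|_2^2=T\|S\|_2^2, \tag{4}$$

$$\alpha_h(T)-\beta_{h'}(T)=F_{h'}\big(\gamma+i(h'-h)\big)x. \tag{5}$$

*Moreover, $\|G_h\|\le1/\gamma$, $\|F_h\|^2\le1/(2\gamma)$ and $\|\Pi\beta_h\|\le\|x\|$. The derivatives of $G_h$ and $F_h$ in a direction $E$ are $-iG_hEG_h$ and $-iF_hEG_h$.*

*Proof.* Integrating $\frac{d}{ds}\|e\|^2=-2\gamma\|\Pi e\|^2+2\operatorname{Re}\langle u,\Pi e\rangle$ gives (3). This implies the two operator norm bounds and $\|1-\gamma G_h\|\le1$.

The integral kernels of $G_hS$ and $F_hS$, applied to a vector $v$ at time $s$, come from the source-free solution started at $e(s)=\Pi^\dagger Sv$. That solution satisfies $\|e(T)\|^2+2\gamma\int_s^T\|\Pi e\|^2=\|Sv\|^2$. Summing over an orthonormal basis of vectors $v$ and integrating over $s$ gives (4).

The difference $\alpha_h-\beta_{h'}$ solves (2) for $h'$ with source $(\gamma+i(h'-h))x$. This gives (5), and for $h'=h$ it gives $\Pi\beta_h=(1-\gamma G_h)x$. Differentiating (2) gives the derivatives. ∎

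## Appendix A. Hard instances and the bound for any number of rounds

Let $E_1,\dots,E_m$ be Hermitian matrices that are orthonormal in the Hilbert–Schmidt inner product. We use two families.

- The *edge family* consists of $(|i\rangle\langle j|+|j\rangle\langle i|)/\sqrt2$ for $\{i,j\}\in\mathcal E$. Here $m=|\mathcal E|$ and $\sum_aE_a^2\preceq D/2$.
- The *full family*, for the complete graph, also contains the matrices $|i\rangle\langle i|$ and the imaginary off-diagonal matrices. Here $m=N^2$ and $\sum_aE_aAE_a=\operatorname{tr}(A)I$.

Put $\sigma=22\epsilon\le1$. With independent standard Gaussians $z_a,\tilde z_a,Z_a$, define

$$h=\sum_a\tanh(z_a)E_a,\qquad z'=z+\sigma\tilde z,\qquad h'=h+\sigma Z,\qquad Z=\sum_aZ_aE_a .$$

Together with $\xi_i=0$, the matrix $h$ is an admissible Hamiltonian. The noisy copies $z'$ and $h'$ occur only in the analysis. Let $Y_j$ consist of the protocol's random seed and its outcomes up to round $j$. Note that $Z$ is independent of $(h,Y_k)$.

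**Lemma 6.** *A $k$-round protocol of precision $\epsilon$ has $I(h;Y_k\mid W)\ge m$, both for $W=h'$ and for $W=(z',h')$.*

*Proof.* Since $\log\cosh z\le z^2/2$, the differential entropy of $\tanh z_a$ is at least $\frac12\log(2\pi e)-1$. The protocol estimates $\tanh z_a$ with mean squared error at most $2\epsilon^2$. Gaussians maximize entropy, so

$$I(h;Y_k)\ge m\Big(\log\frac1{\sqrt2\epsilon}-1\Big).$$

Given $z'$, the variance of $\tanh z_a$ is at most $\sigma^2$. Hence

$$I(h;W)\le\tfrac m2\log(1+\sigma^{-2})+\tfrac m2\log2\le m\log(2/\sigma).$$

Now use $I(h;Y_k\mid W)\ge I(h;Y_k)-I(h;W)$ and $22/(2\sqrt2)>e^2$. ∎

*Proof of Theorem 2(a).* Use the edge family and $\gamma=\sigma\sqrt{D/2}$. In round $j$, the vector $\beta_{h'}(T)$ is determined by $(h',Y_{j-1})$. Mutual information is at most the mean relative entropy to any fixed reference distribution. So (5) gives

$$I(h;Y_j\mid h',Y_{j-1})\le2\,\mathbb E\|F_{h'}(\gamma+i\sigma Z)x\|^2\le\frac{\gamma^2+\sigma^2D/2}{\gamma}\,\mathbb E\|x\|^2 .$$

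Summing over the rounds gives $|\mathcal E|\le\sigma\sqrt{2D}\,\mathcal P$. ∎

We will also use Gaussian integration by parts [15]. Let $u_a$ and $q$ be smooth vector-valued functions of a standard Gaussian vector $z$, bounded together with their derivatives. Put $\delta(u)=\sum_a(z_au_a-\partial_au_a)$. Then

$$\mathbb E\sum_a\langle\partial_aq,u_a\rangle=\mathbb E\langle q,\delta(u)\rangle,\qquad \mathbb E\|\delta(u)\|^2=\mathbb E\sum_a\|u_a\|^2+\mathbb E\sum_{a,b}\langle\partial_bu_a,\partial_au_b\rangle. \tag{6}$$

## Appendix B. The lower bound for one round

We use the edge family, and $\partial_a=\partial/\partial z_a$. The settings of the round are independent of $z$.

**Lemma 7.** $\mathbb E\sum_a\|\partial_a\beta_h(T)\|^2\le(1/\gamma+\sqrt{6D})\,\mathcal P$.

A bound valid at each fixed $h$ would have $D/\gamma$ in place of $1/\gamma$. This gain is the source of Theorem 1.

*Proof.* We first note that all vectors $v_a\in\mathbb C^N$ satisfy

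$$\Big|\sum_{a,b}\langle E_av_b,E_bv_a\rangle\Big|\le\sum_a\|v_a\|^2. \tag{7}$$

Indeed, put $\mathsf T_{ijl}=\sum_a(E_a)_{ij}(v_a)_l$. The sum on the left equals $\sum_{ijl}\mathsf T_{jil}\overline{\mathsf T_{lij}}$, and orthonormality gives $\sum|\mathsf T_{ijl}|^2=\sum_a\|v_a\|^2$. Cauchy–Schwarz proves (7).

Fix a time $s$. Put $q=\Pi\beta_h(s)$, $A^2=\mathbb E\sum_a\|\partial_aq\|^2$ and $B^2=\mathbb E\|q\|^2$. Let $\psi'_a$ and $\psi''_a$ be the first two derivatives of $\tanh$ at $z_a$. Both have modulus at most $1$. Put $u_a=\psi'_aE_aq$. Then $\partial_a\beta_h$ solves (2) with source $-iu_a$, so by (6),

$$\frac d{ds}\,\mathbb E\sum_a\|\partial_a\beta_h\|^2=-2\gamma A^2+2\operatorname{Im}\mathbb E\langle q,\delta(u)\rangle .$$

We have $\partial_bu_a=\psi'_aE_a\partial_bq+\delta_{ab}\psi''_aE_aq$. With $v_a=\psi'_a\partial_aq$, this gives

$$\sum_{a,b}\langle\partial_bu_a,\partial_au_b\rangle=\sum_{a,b}\langle E_av_b,E_bv_a\rangle+\sum_a\Big(2\psi''_a\operatorname{Re}\langle E_av_a,E_aq\rangle+(\psi''_a)^2\|E_aq\|^2\Big).$$

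By (7), this is at most $2\sum_a\|\partial_aq\|^2+2\sum_a\|E_aq\|^2$. Hence $\mathbb E\|\delta(u)\|^2\le2A^2+\frac32DB^2$. The time derivative above is therefore at most

$$-2\gamma A^2+2\sqrt2\,AB+\sqrt{6D}\,B^2\le(1/\gamma+\sqrt{6D})B^2 .$$

Finally, $\int_0^TB^2\,ds\le\mathcal P$ by Lemma 5. ∎

*Proof of the lower bounds in Theorem 1.* Take $\gamma=\sigma\le D^{-1/2}$ and $W=(z',h')$. By (5), $\mathbb E\|\alpha_h(T)-\beta_h(T)\|^2\le\sigma\mathcal P/2$. Given $z'$, the vector $z$ is Gaussian with covariance at most $\sigma^2I$. The Gaussian Poincaré inequality and Lemma 7 give

$$\mathbb E\big\|\beta_h(T)-\mathbb E[\beta_h(T)\mid z',Y_0]\big\|^2\le(1+\sqrt6)\,\sigma\mathcal P .$$

So $d=\alpha_h(T)-\mathbb E[\alpha_h(T)\mid W,Y_0]$ satisfies $\mathbb E\|d\|^2\le7\sigma\mathcal P$. For homodyne detection, Lemma 6 yields $|\mathcal E|\le2\,\mathbb E\|d\|^2\le308\,\epsilon\mathcal P$.

For an arbitrary measurement, the Holevo bound limits the information, given $(W,Y_0)$, by the entropy of the mixture of coherent states $|d\rangle$. By (5), $d=F_{h'}(u-\mathbb E[u\mid W,Y_0])$ with $u=\sigma(1+iZ)x$. Put $\nu=\sigma F_{h'}F_{h'}^\dagger$, restricted to its range. Then $\operatorname{tr}\nu\le\sigma NT$ by (4), and

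$$\mathbb E\langle d,\nu^{-1}d\rangle\le\mathbb E\|u\|^2/\sigma\le\sigma(1+D/2)\mathcal P.$$

An entropy is at most the cross entropy with the thermal state of occupation matrix $\nu$. Using $\log(1+y)\le\log(D+1)+y/(D+1)$, we obtain

$$|\mathcal E|\le\mathbb E\operatorname{tr}\log(1+\nu)+\mathbb E\langle d,\log(1+\nu^{-1})d\rangle\le\sigma\big(NT+7\mathcal P\log(D+1)+\mathcal P\big).$$

Since $\mathcal P\le\bar nNT$, the claim follows. ∎

## Appendix C. The lower bound for $k$ rounds

We use the full family, with $\sigma^2\le1/N$. Define

$$I_j=I(h;Y_j\mid h'),\qquad\iota_j=\min\{1,\ I_j/N^2+1/N\},\qquad U=\sigma T/\sqrt N .$$

Then $\iota_0=1/N$, and $\iota_k=1$ by Lemma 6. Fix a round $j$ with $\iota:=\iota_{j-1}<1$, write $Y=Y_{j-1}$, and set

$$\kappa=\iota^{1/20},\qquad\gamma=\kappa\sigma\sqrt N,\qquad\lambda=\kappa^4N/\gamma .$$

Write $G=G_{h'}$ and $F=F_{h'}$ for the operators of this round. Let $g=\operatorname{tr}_{\mathbb C^N}G$, an operator on $L^2[0,T]$. We identify it with $g\otimes I=\sum_aE_aGE_a$. By Lemma 5, $\|g\|\le N/\gamma$, and for every $y\in\mathcal H$,

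$$\sum_a\|FE_ay\|^2+2\gamma\sum_a\|GE_ay\|^2=2\operatorname{Re}\langle y,gy\rangle. \tag{8}$$

Thus $g$ measures how sensitive the light $y$ is to all the coefficients together. We first show that a learner with little information cannot make $g$ large on many time profiles. The argument adapts the loop equations of random matrix theory [16] to the learner's posterior.

**Lemma 8.** $\mathbb E\|g^2\|_2^2\le C\iota N^4T/\gamma^3$.

*Proof.* Here $\partial_a$ is the derivative in $h'$ along $E_a$. Let $S=\sum_aE_a\,\partial_a\log p(h'\mid Y)$ be the posterior score, and let $J=\mathbb E\|S\|_2^2$. The prior has Fisher information $J_0=N^2\,\mathbb E[(2\tanh z_1-z_1)^2\cosh^4z_1]\le CN^2$.

Write $\mathsf H$ for differential entropy. Fisher information decreases under Gaussian smoothing, so de Bruijn's identity gives

$$I_{j-1}=\big[\mathsf H(h'\mid Y)-\mathsf H(h\mid Y)\big]-\big[\mathsf H(h')-\mathsf H(h)\big]\ge\tfrac{\sigma^2}2(J-J_0).$$

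Hence $J\le C\iota N^2/\sigma^2\le C\iota N^3/\gamma^2$.

Put $f=(g^2)^\dagger$ and $X_a=\operatorname{Tr}_{\mathcal H}(fGE_a)$. These functions are bounded, with bounded derivatives. By Lemma 5,

$$\sum_a\partial_aX_a=-i\|g^2\|_2^2+\sum_a\operatorname{tr}\big[(\partial_af)\operatorname{tr}_{\mathbb C^N}(GE_a)\big].$$

By (4), $\sum_a\|\operatorname{tr}_{\mathbb C^N}(GE_a)\|_2^2=\|G\|_2^2\le NT/(2\gamma)$. Also,

$$\|\partial_af\|_2\le2\|g\|\sqrt N\,\|GE_aG\|_2\le2N\gamma^{-2}\sqrt{NT/(2\gamma)}.$$

By Cauchy–Schwarz over the $N^2$ indices, the last sum has modulus at most $N^3T/\gamma^3$.

Integration by parts against $p(h'\mid Y)$ gives $\mathbb E\sum_a\partial_aX_a=-\mathbb E\operatorname{Tr}_{\mathcal H}(fGS)$. By (4),

$$|\operatorname{Tr}_{\mathcal H}(fGS)|\le\sqrt N\,\|g^2\|_2\,\sqrt{T/(2\gamma)}\,\|S\|_2 .$$

So $A=\mathbb E\|g^2\|_2^2$ satisfies $A\le\sqrt{AJNT/(2\gamma)}+N^3T/\gamma^3$. Therefore $A\le JNT/(2\gamma)+2N^3T/\gamma^3$, and the claim follows from $\iota\ge1/N$. ∎

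The learner may put all its light into the few sensitive time profiles. We isolate that part by viewing vectors of $\mathcal H$ as matrices, with one time index and one mode index.

**Lemma 9.** *We can write $\alpha_h(T)-\beta_{h'}(T)=d+Fw$, where $d$ and $w$ are functions of $(h,h',Y)$ and*

$$\mathbb E\|d\|^2\le C\gamma\mathcal P,\qquad\mathbb E\|w\|^2\le\sigma^2N\mathcal P,\qquad\mathbb E\operatorname{rank}w\le C\kappa^4\gamma T .$$

*Proof.* Condition on $(h,Y)$, so that only $Z$ is random. Let $Q$ be the spectral projector of $\mathbb E_Z[(g^2)^\dagger g^2]$, on $L^2[0,T]$, for eigenvalues above $\lambda^4$. By Lemma 8, $\mathbb E\operatorname{rank}Q\le C\iota N^4T/(\gamma^3\lambda^4)=C\kappa^4\gamma T$. Put

$$y=(1-Q)x,\qquad w=i\sigma ZQx,\qquad d=\gamma Fx+i\sigma FZy .$$

The decomposition is then (5). The bounds on $w$ follow from $\operatorname{rank}w\le\operatorname{rank}Q$ and $\mathbb EZ^2=NI$. Also $\|\gamma Fx\|^2\le\gamma\|x\|^2/2$. It remains to bound $\sigma FZy$, in which $F$ depends on $Z$ but $y$ does not.

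By (8), $g+g^\dagger\succeq0$. Hence $\|(\lambda+g)^{-1}\|\le1/\lambda$ and $\|g(\lambda+g)^{-1}\|\le1$. The identity $gy=(\lambda+g)^{-1}(g^2y+\lambda gy)$ gives the Landau–Kolmogorov type bound $\|gy\|\le\|g^2y\|/\lambda+\lambda\|y\|$. By the choice of $Q$,

$$\mathbb E_Z\|gy\|^2\le4\lambda^2\|x\|^2 .$$

Now let $\partial_a=\partial/\partial Z_a$ and $u_a=\sigma FE_ay$. Then $\partial_bu_a=-i\sigma^2FE_bGE_ay$, so $\sigma FZy=\delta(u)-i\sigma^2Fgy$. Using (8) and $\|F\|^2\le1/(2\gamma)$,

$$\begin{aligned}
\mathbb E_Z\sum_a\|u_a\|^2&\le4\sigma^2\lambda\|x\|^2=4\kappa^2\gamma\|x\|^2,\\
\mathbb E_Z\sum_{a,b}\|\partial_bu_a\|^2&\le\sigma^4N\lambda\gamma^{-2}\|x\|^2=\gamma\|x\|^2,\\
\mathbb E_Z\|\sigma^2Fgy\|^2&\le2\sigma^4\lambda^2\gamma^{-1}\|x\|^2=2\kappa^4\gamma\|x\|^2 .
\end{aligned}$$

With (6), these give $\mathbb E_Z\|\sigma FZy\|^2\le14\gamma\|x\|^2$. ∎

The low-rank part can be bright, but it carries little information.

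**Lemma 10.** $I_j-I_{j-1}\le C\kappa(1+U)^{5/4}N^2$.

*Proof.* We must bound $I(h;Y_j\mid h',Y)$. Given $(h',Y)$, both $F$ and $\beta_{h'}$ are known. The record is then equivalent to $2\operatorname{Re}d+2\operatorname{Re}Fw+\zeta$. Split $\zeta$ into two independent halves, and reveal each of the two signals with its own half. By data processing, the information is at most the sum of the informations in these two Gaussian channels. The first channel contributes at most $4\,\mathbb E\|d\|^2\le C\kappa UN^2$.

The second channel is $\mu+\zeta$, with $\mu=2\sqrt2\operatorname{Re}Fw$ and $\zeta$ standard. Let $\hat\mu_s$ be the conditional mean of $\mu$ given $s\mu+\zeta$ and $(h',Y)$. The I-MMSE formula [17] gives the information as

$$\int_0^1s\,\mathbb E\|\mu-\hat\mu_s\|^2\,ds=\int_0^1\mathbb E\langle\zeta,\hat\mu_s\rangle\,ds .$$

The equality holds because $\mathbb E\langle s\mu+\zeta,\hat\mu_s\rangle=s\,\mathbb E\|\mu\|^2$. By the Hölder and Jensen inequalities, the information is at most

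$$C\big(\mathbb E\|F^\dagger\zeta\|_4^4\big)^{1/4}\big(\mathbb E\|w\|_{4/3}^{4/3}\big)^{3/4}\le C\big(\mathbb E\|F^\dagger\zeta\|_4^4\cdot\mathbb E\operatorname{rank}w\big)^{1/4}\big(\mathbb E\|w\|^2\big)^{1/2}. \tag{9}$$

Write $F^\dagger\zeta=\sum_l\zeta_lM_l$ as a matrix. Wick's formula gives three pairings, and Cauchy–Schwarz bounds the crossing one by one of the others. Thus

$$\mathbb E_\zeta\|F^\dagger\zeta\|_4^4\le2\Big\|\sum_lM_lM_l^\dagger\Big\|_2^2+2\Big\|\sum_lM_l^\dagger M_l\Big\|_2^2 .$$

Up to transposition, the two sums are the partial traces of $F^\dagger F$. By Lemma 5, both have trace at most $NT$, and their norms are at most $N/(2\gamma)$ and $T$. So $\mathbb E\|F^\dagger\zeta\|_4^4\le2NT(T+N/\gamma)$.

Since $\gamma T=\kappa UN$ and $\mathcal P\le\bar nNT$, Lemma 9 bounds (9) by

$$C\big(\kappa^4N^2T^2(1+U)\big)^{1/4}\,\sigma N\sqrt T=C\kappa(1+U)^{1/4}\,UN^2. \qquad ∎$$

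*Proof of Theorem 2(b).* Lemma 10 gives $\iota_j\le K\iota_{j-1}^{1/20}$ with $K=C(1+U)^{5/4}\ge1$. This also holds trivially when $\iota_{j-1}=1$. Iterating,

$$1=\iota_k\le K^{20/19}N^{-20^{-k}}.$$

Hence $1+U\ge cN^{(19/25)20^{-k}}\ge cN^{30^{-k}}$. Theorem 2(a) gives $U\ge c$, so $U\ge cN^{30^{-k}}$ after decreasing $c$. ∎

## Appendix D. A one-round protocol with linear overhead

We use the following result of [1, Section 2.1 and Appendices A–B]. A single anharmonic oscillator with bounded coefficients can be learned in one round to RMSE $\epsilon$ in time $\mathcal O(1/\epsilon)$. The inputs have $|\alpha|^2<2$, and a small constant error in the state is tolerated.

As in [1], conjugating short time steps by independent random linear-optical unitaries replaces $H$ by its average. We may also add a known passive quadratic Hamiltonian by interleaving it. These operations preserve the finite-dimensional sectors of fixed photon number, and in each sector the dynamics converges uniformly in $H$ as the step tends to zero. So the error in trace distance can be made as small as we like.

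*Proof of the upper bound in Theorem 1.* Independent random phases on all sites decouple the modes. This gives every $\omega_i$ and $\xi_i$ in time $\mathcal O(1/\epsilon)$.

By Vizing's theorem, $\mathcal E$ is a union of $D+1$ matchings. Fix a matching and $\varphi\in\{0,\pi/2\}$. Replace each matched pair by the modes $c_\pm=(b_i\pm e^{i\varphi}b_j)/\sqrt2$, and apply independent random phases to *all* modes of the new basis. The averaged Hamiltonian conserves each of their photon numbers and does not couple different pairs.

With $c_-$ in the vacuum, $c_+$ is an anharmonic oscillator of frequency $(\omega_i+\omega_j)/2+\operatorname{Re}(e^{-i\varphi}h_{ij})$. Learning these frequencies in parallel, for each of the $2(D+1)$ settings, gives every $h_{ij}$. ∎

## Appendix E. An adaptive protocol for general graphs

Let $\hat h$ be the current estimate, and let $\Delta$ be the off-diagonal part of $h-\hat h$. We subtract $\sum\hat h_{ij}b_i^\dagger b_j$, and apply independent random phases in each step with probability $1-\theta$. This implements $H_0+\theta V$ for any $\theta\in[0,1]$, where

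$$H_0=\sum_i\Big[(\omega_i-\hat\omega_i)n_i+\frac{\xi_i}2n_i(n_i-1)\Big],\qquad V=\sum_{i,j}\Delta_{ij}b_i^\dagger b_j .$$

The input amplitudes $\alpha_i$ are independent complex Gaussians of variance $\nu=1/40$. Their average is the thermal state $\rho\propto(\nu/(1+\nu))^{\sum_in_i}$, which is stationary under every number-conserving Hamiltonian. We write $\|A\|_\rho^2=\operatorname{tr}(\rho A^\dagger A)$ and $A(s)=e^{isH_0}Ae^{-isH_0}$. The expansions below hold in each photon-number sector and are summable against $\rho$.

**Lemma 11.** *The nested commutator $X=[V(s_1),[\dots,[V(s_p),b_i(t)]\dots]]$ satisfies $\|X\|_\rho\le\sqrt N\,(Cp^{12}\|\Delta\|)^p$.*

*Proof.* We use the following bound from [18]. Attach an $N\times N$ matrix $A_e$ to each edge of a connected, bridgeless multigraph, with loops allowed. Sum the product of the corresponding matrix entries over all labelings of the vertices by $1,\dots,N$. The result has modulus at most $N\prod_e\|A_e\|$.

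The operator $X^\dagger X$ is a signed sum of $4^p$ orderings of the same $n=4p+2$ creation and annihilation operators. Expand each expectation in cumulants over set partitions, keeping the operator order within each block. Since $\rho$ is a phase-invariant product state, a block contributes only if it has even size and lies on a single site. A single-site moment of order $r$ is at most $(Cr)^r$, so a cumulant is at most $(Cr^3)^r$.

Each partition defines a graph whose vertices are its blocks. Each factor $V$ gives an edge carrying $\Delta$. The pair $b_i^\dagger(t),b_i(t)$ gives a root edge carrying $|i\rangle\langle i|$. Each cumulant gives a loop carrying a diagonal matrix.

If this graph is disconnected, take a component without the root edge. In $X$ or $X^\dagger$, take the innermost $V$ belonging to that component. Moving it to the other side of its commutator flips the sign and preserves the order within every block. So these terms cancel.

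The remaining graphs are connected and have even degrees, hence no bridges. There are at most $n^n$ partitions, so $\|X\|_\rho^2\le4^pN\|\Delta\|^{2p}(Cn^4)^n$. Finally, $n\le6p$. ∎

**Lemma 12.** *Let $\epsilon\le\eta'\le\eta\le D\epsilon$. Suppose that all $\omega_i,\xi_i$ are known to within $\epsilon$ and that $\|\Delta\|\le v:=\sqrt D\eta$. One round of duration $\mathcal O(v\,\eta'^{-2}\log^{20}N)$ gives a new residual $\Delta'$ with $\max|\Delta'_{ij}|\le\eta'$ and $\|\Delta'\|\le\sqrt D\eta'$, with probability at least $1-N^{-10}$.*

*Proof.* Let $p=\lceil C\log N\rceil$ and $t=c/(p^{12}v)$, with $C$ large and $c$ small. Evolve for time $t$ and measure all quadratures $X_i=(b_i+b_i^\dagger)/\sqrt2$. Since $\mathbb E[\bar\alpha_j|\alpha\rangle\langle\alpha|]=\rho b_j^\dagger$,

$$\sqrt2\,\mathbb E[X_i\bar\alpha_j]=\operatorname{tr}\big[\rho\,b_j^\dagger e^{it(H_0+\theta V)}b_ie^{-it(H_0+\theta V)}\big]=:R_{ij}(\theta).$$

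Expand in a Dyson series to order $p$. Number-conserving evolution preserves $\|\cdot\|_\rho$. So by Lemma 11, $R_{ij}$ is within $\sqrt N2^{-p}$ of its Taylor polynomial of degree $p-1$ on $[0,1]$.

Summing over the geometric photon distribution gives $\operatorname{tr}[\rho\,b_j^\dagger b_j(s)]=\nu\phi_j(s)$ and $\operatorname{tr}\big(\rho\,[b_i(t),b_i^\dagger(s)]\big)=\phi_i(t-s)$, where

$$\phi_j(s)=e^{-i(\omega_j-\hat\omega_j)s}\,(1+\nu-\nu e^{-i\xi_js})^{-2}.$$

For $i\ne j$ we therefore have

$$R_{ij}'(0)=\kappa_{ij}\Delta_{ij},\qquad\kappa_{ij}=-i\nu\int_0^t\phi_i(t-s)\phi_j(s)\,ds .$$

Let $\hat\kappa_{ij}$ be this expression evaluated at the estimates of $\omega$ and $\xi$. Then $|\hat\kappa_{ij}|\ge\nu t/2$ and $|\kappa_{ij}/\hat\kappa_{ij}-1|=\mathcal O(t\epsilon)$.

We extract the derivative by polynomial extrapolation, as in [19], but in $\theta$ rather than in time. By Markov's inequality for polynomials and the Hahn–Banach theorem, there is a signed measure $w$ on $[0,1]$ with $\|w\|\le2p^2$ such that $Q'(0)=\int Q\,dw$ whenever $\deg Q<p$. In each experiment, draw $\theta$ from $|w|/\|w\|$ and set

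$$\Xi_{ij}=\sqrt2\,\|w\|\operatorname{sgn}w(\theta)\,X_i\bar\alpha_j/\hat\kappa_{ij}$$

on the edges, with zeros elsewhere. The prefactor of $X_i\bar\alpha_j$ has modulus at most $a:=Cp^2/t$. Then

$$|\mathbb E\,\Xi_{ij}-\Delta_{ij}|\le\mathcal O(t\epsilon)|\Delta_{ij}|+a\sqrt N2^{-p}.$$

Rows and columns of $\Delta$ have $\ell_1$ norm at most $\sqrt Dv$. So the bias is at most $\eta'/2$ in each entry and at most $\sqrt D\eta'/2$ in operator norm.

Let $\bar\Xi$ be the average of $M=\lceil Cp^4a^2/\eta'^2\rceil\ge D$ experiments. After symmetrization and Hermitian dilation, the matrix Rosenthal inequality [20, Theorem A.1] states that for $p\ge C\log N$,

$$\big(\mathbb E\|\bar\Xi-\mathbb E\Xi\|^p\big)^{1/p}\le C\sqrt{\frac pM}\,\big(\|\mathbb E\,\Xi\Xi^\dagger\|+\|\mathbb E\,\Xi^\dagger\Xi\|\big)^{1/2}+\frac{Cp}M\big(M\,\mathbb E\|\Xi\|^p\big)^{1/p}.$$

By stationarity, the $X_i$ are marginally independent Gaussians of bounded variance, as are the $\alpha_j$. Cauchy–Schwarz and Gaussian fourth moments therefore bound both second-moment norms by $CDa^2$. Also $\|\Xi\|\le Da\max_i|X_i|\max_j|\alpha_j|$, so $(\mathbb E\|\Xi\|^p)^{1/p}\le CDap$.

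Since $M^{1/p}=\mathcal O(1)$, the right side is $\mathcal O(ap^2\sqrt{D/M})$. The scalar case gives $\mathcal O(ap^2/\sqrt M)$ for each entry. Add the Hermitian part of $\bar\Xi$ to $\hat h$. Markov's inequality at order $p$ and a union bound give the claim. The duration is $Mt=\mathcal O(p^{20}v/\eta'^2)$. ∎

*Proof of Theorem 3(a).* Put $\chi=D^{2^{1-k}}$ and $\eta_j=\epsilon\chi^{2^{k-j}-1}$, so that $\eta_1=D\epsilon/\chi$ and $\eta_k=\epsilon$. Once $\chi\le2$, further rounds are unnecessary, so we may assume $k=\mathcal O(\log N)$.

In round 1, take medians of $r=\mathcal O(\log N)$ runs of Appendix D. For real estimates with RMSE $s$, the error of the median exceeds $ys$ with probability at most $(2/y)^r$. In time $\mathcal O(\chi\sqrt D\log(N)/\epsilon)$ we thus learn each $\omega_i,\xi_i$ to within $\epsilon$ and each $h_{ij}$ to within $\eta_1/\sqrt D$, except with probability $N^{-10}$. This gives $\|\Delta\|\le\sqrt D\eta_1$. The errors have fourth moments of the corresponding orders.

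Round $j$ applies Lemma 12 from $\eta_{j-1}$ to $\eta_j$, in time $\chi\sqrt D\operatorname{polylog}(N)/\epsilon$. Finally, project each hopping estimate onto the disc of radius $\eta_1$ around its first-round value. If no round fails, the error is at most $\epsilon$. By Cauchy–Schwarz, failures add at most $C\eta_1^2\sqrt{kN^{-10}}=\mathcal O(\epsilon^2)$ to the mean squared error. Rescaling $\epsilon$ completes the proof. ∎

## Appendix F. An adaptive protocol for bipartite graphs

Let the two sides be $A$ and $B$. We always project estimates onto the unit disc, which does not increase their error. In this appendix $\Delta=h-\hat h$ includes the diagonal.

**The experiment at scale $\lambda$.** Draw an independent standard complex Gaussian $\alpha_l$ for every site $l$. Start $B$ in the vacuum, and give each $i\in B$ an ancilla mode $a_i$. Repeat the following step until time $t=c_0/\lambda$, where $c_0$ is a small constant.

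1. Swap fresh coherent states $|\alpha_j\rangle$ into the sites $j\in A$, and $|\alpha_i\rangle$ into the modes $a_i$.
2. Apply $e^{-i\tau K}$, where $K=-\sum\hat h_{ij}b_i^\dagger b_j+\lambda\sum_{i\in B}(a_i^\dagger b_i+b_i^\dagger a_i)$.
3. Evolve under $H$ for time $\tau$.

At the end, record $y_i=\operatorname{sgn}X_i$ for $i\in B$. As $\tau\to0$, the sites of $B$ evolve independently under

$$\Delta_{ii}n_i+\frac{\xi_i}2n_i(n_i-1)+f_ib_i^\dagger+\bar f_ib_i,\qquad f_i=\lambda\alpha_i+\sum_{j\in A}\Delta_{ij}\alpha_j. \tag{10}$$

To justify this, let $\psi(s)$ be the product solution of (10). All its photon-number moments are bounded on $[0,t]$. Taylor expansion then gives $\langle\alpha|e^{-i\tau H}e^{-i\tau K}|\alpha\rangle\psi(s)=\psi(s+\tau)+\mathcal O(\tau^2)$, up to a phase. Telescoping these contractions proves convergence in trace distance, uniformly in $H$ and $\hat h$ for each $\alpha$.

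The mean photon number converges too. The Kerr terms commute with $n_B=\sum_{i\in B}n_i$. So one step raises $\langle n_B^2\rangle$ by at most $\Gamma\tau(\langle n_B^2\rangle+1+\|\alpha\|^4)$, with $\Gamma$ independent of $\tau$ and $\alpha$, and this gives uniform integrability. Since the estimates are bounded, it suffices to analyze the limit (10).

**Lemma 13.** *Suppose that every entry of $h$ is known with RMSE $\eta$, and let $\eta'\le\eta$. One round of duration $\mathcal O(\sqrt D\,\eta/\eta'^2)$ gives every hopping coefficient with RMSE $\eta'$. The mean photon number in the system stays below $2N$.*

*Proof.* Condition on $\Delta$, and fix an edge with $i\in B$ and $j\in A$. Put $p_i=\mathbb E[y_i\bar\alpha_i]$ and $p_j=\mathbb E[y_i\bar\alpha_j]$. The law of $y_i$ depends on $\alpha$ only through $f_i$. Gaussian regression, as in [21], therefore gives the exact relations

$$p_i=\kappa\lambda,\qquad p_j=\kappa\Delta_{ij},\qquad\kappa=\mathbb E[y_i\bar f_i]/\mathbb E|f_i|^2 .$$

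The nonlinear response $\kappa$ cancels in the ratio, so we only need $p_i$ to be bounded away from zero.

Let $R^2=\sum_l|\Delta_{il}|^2$. The Kerr term annihilates $|0\rangle$ and $|1\rangle$. By Duhamel's formula, the state of site $i$ is $|0\rangle-if_it|1\rangle$ up to an error $\mathcal O(t^2|f_i|(|f_i|+R))$. Hence $\mathbb E[y_i\mid f_i]=\sqrt{8/\pi}\,t\operatorname{Im}f_i$, up to an error of the same order. If $\lambda\ge R$, this gives $|p_i|=\sqrt{2/\pi}\,c_0+\mathcal O(c_0^2)\ge c_0/2$.

Since $R$ is unknown, we run the scales $\lambda_\ell=2^\ell\sqrt D\eta$ for $0\le\ell\le L$. Scale $\ell$ gets $M_\ell=(\ell+1)^2M$ experiments, where $M=\lceil CD\eta^2/\eta'^2\rceil$. The total duration is $\mathcal O(M/\lambda_0)$, whatever $L$ is. Let $\hat p_i,\hat p_j$ be the empirical means at a scale. We accept the first scale with $|\hat p_i|\ge c_0/4$ and add $\lambda_\ell\hat p_j/\hat p_i$ to $\hat h_{ij}$.

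At every scale, $\lambda_\ell\hat p_j-\Delta_{ij}\hat p_i$ has mean zero and variance $(\lambda_\ell^2+|\Delta_{ij}|^2)/M_\ell$. Let $\ell_*$ be the first index with $\lambda_{\ell_*}\ge R$. By Chebyshev's inequality, each scale $\ell\ge\ell_*$ is rejected with probability at most $1/4$. The scales are independent, so the conditional mean squared error is at most

$$\frac{16}{c_0^2}\sum_{\ell=0}^L4^{-\max(\ell-\ell_*,0)}\,\frac{\lambda_\ell^2+R^2}{M_\ell}+4^{\ell_*-L}\le\frac{C\lambda_{\ell_*}^2}M+4^{\ell_*-L}.$$

The last term covers the case in which no scale is accepted. It is negligible for large $L$, because $R\le2\sqrt{D+1}$. We have $\lambda_{\ell_*}\le\lambda_0+2R$ and $\mathbb ER^2\le(D+1)\eta^2$. So the mean squared error is $\mathcal O(D\eta^2/M)$, which is at most $\eta'^2$ for a large enough constant in $M$.

Under (10), $\langle n_i\rangle\le|f_i|^2t^2$, which has mean at most $2c_0^2$. The fresh light in one step has mean photon number $N$. Hence the system holds fewer than $2N$ photons on average. ∎

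*Proof of Theorem 3(b).* Put $\chi=D^{2^{-k}}$ and $\eta_j=2^{k-j}\chi^{2^{k-j}-1}\epsilon$. Round 1 uses Appendix D to learn $\omega_i$ and $\xi_i$ to RMSE $\epsilon$, and the hopping coefficients to RMSE $\eta_1\ge\sqrt D\epsilon/\chi$. This takes time $\mathcal O(\chi\sqrt D/\epsilon)$.

Round $j$ applies Lemma 13 from $\eta_{j-1}$ to $\eta_j$, in time $\mathcal O(2^{j-k}\chi\sqrt D/\epsilon)$. These times sum to $\mathcal O(\chi\sqrt D/\epsilon)$, and $\eta_k=\epsilon$. ∎
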